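# The Unprojected Omega Ratio Actor-Critic Has No Polynomial Rate in Expectation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the Omega ratio actor-critic of Suttle, Koppel, and Liu learns when it is run with softmax policies and without projection. Consider any market with i.i.d., finitely valued returns that never equal the target, at least three portfolios that can each gain and lose, and a unique best portfolio. We show that no fixed two-timescale stepsize schedule makes the expected optimality gap decay polynomially. For critic and actor stepsizes $\alpha t^{-a}$ and $\beta t^{-b}$, with $\alpha<1$ and $1/2<a<b<1$, the expected gap is $(1-p)^{(1+o(1))n_t}$, where $p$ is the smallest probability of a loss and $n_t=(\frac{1-a}{\alpha}\log\log t)^{1/(1-a)}$. Clipping the actor step improves this rate to $t^{-(1-b)}$, up to logarithmic factors. We also give a three-state market with rare losses on which, with constant probability, the algorithm makes no progress for doubly exponentially many steps.**

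***Index Terms*—reinforcement learning, portfolio optimization, actor-critic methods, lower bounds**

## I. Introduction

The Omega ratio [2] measures a portfolio by dividing its expected gain above a target by its expected shortfall below it. Suttle, Koppel, and Liu [1] proposed an actor-critic algorithm for this objective and used hidden quasiconcavity to obtain almost sure convergence to a neighborhood of a global optimum. Their analysis projects the policy parameters onto a compact set, a step they regard as usually unnecessary in practice. It is natural to hope that the projection can be removed and the guarantee strengthened to a polynomial bound on the expected optimality gap, as is known for ordinary softmax gradient bandits.

In this work, we show that the two improvements cannot be had together. The actor divides by a running estimate of the expected shortfall. During a winning streak this estimate collapses, and one lucky trade on an inferior portfolio can then raise its logit enormously. Recovery takes time exponential in the size of the jump.

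We work mainly with i.i.d. markets having finitely valued returns, at least three portfolios, and the nondegeneracy properties in Assumption 1. First, we prove that on every such market, no deterministic stepsize sequences satisfying the conditions of [1], with critic steps in $(0,1)$, give a polynomial or even quasipolynomial rate (Theorem 1). Our main result determines the rate for power-law stepsizes, including the constant in the exponent (Theorem 2). A typical run converges polynomially, while the expected gap decays like $\exp(-\Theta((\log\log t)^{1/(1-a)}))$. Next, we show that clipping the actor step restores a polynomial rate in expectation (Theorem 3). Finally, we exhibit the same mechanism with tabular critics and constant probability in a market with rare losses (Theorem 4). All our lower bounds concern the unprojected algorithm, so they are consistent with the theorems of [1].

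### A. Related Work

Actor-critic methods for ratio objectives are analyzed asymptotically in [1], [3], [4]. The work [4] also gives a rate for a projected gradient scheme. Xia [5] treats the Omega ratio with a known model by dynamic programming. To our knowledge, no lower bound has been given for the sampled recursion of [1].

More is known when the objective is an expected reward. Softmax policy gradient converges at rate $O(1/t)$ with exact gradients [6]. In bandits, its stochastic version has the same rate in expectation for a small constant stepsize [7], and converges almost surely for every constant stepsize [8]. Known lower bounds use a poor initialization [9], a long horizon [10], or a constant stepsize that is too large for the instance [11]. Ours holds on a fixed one-state problem, from every initialization, and for every admissible schedule.

Several ideas below have precedents. Premature commitment to an action is studied for the two-armed bandit algorithm in [12] and for natural policy gradient in [13], [14]. Slow escape from a saturated softmax is the subject of [9], and conservation of the sum of the logits is used in [15]. Our contribution is to identify the shortfall estimate as a cause of commitment that no admissible schedule removes, and to compute its exact cost.

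## II. Problem Formulation

In this section we recall the objective and describe the markets that we study.

### A. Omega Ratio

At timestep $t\ge1$, an agent in state $s_t$ of a finite Markov decision process selects a portfolio $i_t\in\{1,\dots,K\}$ from the softmax policy $\pi_t(i|s_t)\propto e^{\theta_t(s_t,i)}$. Let $X_t$ be its return minus the target $\tau$, and write $X^\pm=\max(\pm X,0)$. We call $X_t>0$ a *gain* and $X_t<0$ a *loss*. If $J^\pm(\theta)$ are the long-run averages of $X_t^\pm$ under a fixed parameter $\theta$, the Omega ratio is

$$\Omega(\theta)=J^+(\theta)/J^-(\theta).$$

Let $\Omega^*$ be the largest Omega ratio of a stationary policy. The optimality gap is $\Delta_t=\Omega^*-\Omega(\theta_t)$.

### B. I.I.D. Markets

In an *i.i.d. market* there is one state, which we omit from the notation. Selecting portfolio $i$ produces an independent draw of $X$ from a law $P_i$. Let $f_i$ and $g_i$ be the means of $X^+$ and $X^-$ under $P_i$, so that $J^+=\sum_i\pi(i)f_i$ and $J^-=\sum_i\pi(i)g_i$.

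**Assumption 1.** The market is i.i.d. and $K\ge3$. Each $P_i$ has finite support, has no atom at zero, and gives positive probability to both gains and losses. The ratio $f_i/g_i$ has a unique maximizer, denoted by $*$.

In particular, every policy has positive downside risk, as [1] requires. Let

$$p=\min_iP_i(X<0),\qquad q_t=1-\pi_t(*),$$

and let $x_0>0$ be the smallest possible value of $|X|$. The symbols $c,C$ denote positive constants that may change from line to line. They may depend on the market, the stepsizes, and the initialization, but not on time indices. Since $\Delta_t=\sum_i\pi_t(i)(\Omega^*g_i-f_i)/J^-(\theta_t)$, we have

$$cq_t\le\Delta_t\le Cq_t. \tag{1}$$

## III. Algorithm

### A. Omega Ratio Actor-Critic

Fix deterministic initial logits $\theta_1$, tabular critics $v_1^\pm$, and estimates $\mu_0^\pm>0$. The algorithm of [1, Eqs. (8)–(14)] is

$$\mu_t^\pm=(1-\alpha_t)\mu_{t-1}^\pm+\alpha_tX_t^\pm, \tag{2}$$

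$$\delta_t^\pm=X_t^\pm-\mu_t^\pm+v_t^\pm(s_{t+1})-v_t^\pm(s_t),\qquad v_{t+1}^\pm(s_t)=v_t^\pm(s_t)+\alpha_t\delta_t^\pm, \tag{3}$$

$$\theta_{t+1}(s_t,\cdot)=\theta_t(s_t,\cdot)+\beta_tW_t\big(\mathbf e_{i_t}-\pi_t(\cdot|s_t)\big),\qquad W_t=\frac{\mu_t^-\delta_t^+-\mu_t^+\delta_t^-}{(\mu_t^-)^2}. \tag{4}$$

Here $\mathbf e_i$ is the $i$th basis vector, and entries at other states are unchanged. The actor update is printed in [1] with a minus sign. We use the ascent sign, which maximization requires.

The *clipped algorithm* replaces the scalar $\beta_tW_t$ in (4) by its nearest point in $[-1,1]$. Our statements concern the unclipped algorithm unless we say otherwise.

We adopt the stepsize conditions of [1], adding $\alpha_t<1$ to keep $\mu_t^\pm$ positive.

**Assumption 2.** The sequences $\alpha_t\in(0,1)$ and $\beta_t\ge0$ are deterministic, with $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, and $\beta_t/\alpha_t\to0$.

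Our exact rates concern the following special case.

**Assumption 3.** $\alpha_t=\alpha t^{-a}$ and $\beta_t=\beta t^{-b}$, where $0<\alpha<1$, $\beta>0$, and $1/2<a<b<1$.

Write $A_t=\sum_{k\le t}\alpha_k$, $B_t=\sum_{k\le t}\beta_k$, and $\Pi_t=\prod_{k\le t}(1-\alpha_k)$. Assumption 2 gives $ce^{-A_t}\le\Pi_t\le e^{-A_t}$. Let $\mathcal F_t$ be generated by $(s_k,i_k,X_k)_{k\le t}$.

### B. Elementary Properties

Scaling the excess returns, estimates, and critics by a common factor leaves $W_t$ unchanged. We may therefore assume $|X_t|\le1$ and $\mu_t^\pm\le1$.

In an i.i.d. market the critic terms cancel, and

$$W_t=\frac{X_t^+}{\mu_t^-}-\frac{\mu_t^+X_t^-}{(\mu_t^-)^2},\qquad |W_t|\le\min\left\{\frac1{(\mu_t^-)^2},\ \frac1{\alpha_t\mu_t^-}\right\}. \tag{5}$$

The second bound uses $\mu_t^-\ge\alpha_tX_t^-$.

If the logits move by a vector $d$, each log-probability moves by at most $\|d\|_1$. Also, for $i\sim\pi$ and every $j$,

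$$\mathbb E\|\mathbf e_i-\pi\|_1=2\sum_l\pi(l)(1-\pi(l))\le4(1-\pi(j)). \tag{6}$$

Both algorithms conserve the sum of the logits, so we normalize it to zero. In an i.i.d. market put $u_i=e^{-\theta(i)}$, $U=\sum_iu_i$, and $Z=\sum_ie^{\theta(i)}$. The arithmetic-geometric mean inequality and the identity $e^{\theta(i)}=\prod_{l\ne i}u_l$ give

$$u_i\pi(i)=1/Z,\qquad U\ge K,\qquad K\le Z\le KU^{K-1}. \tag{7}$$

## IV. Theoretical Results

### A. Winning Streaks and Lock-In

We begin with two lemmas that also apply when there are several states. The first bounds the shortfall estimate from below.

**Lemma 1.** Let Assumption 2 hold, and suppose $\mathbb P(X_k\le-x_0\mid\mathcal F_{k-1})\ge p$ for all $k$. If $\sum_{k>n}\alpha_k^2\le p^2/64$, then with probability at least $3/4$ given $\mathcal F_n$,

$$\mu_k^-\ge\tfrac p2\min(x_0,\mu_0^-)\,\Pi_n\quad\text{for all }k.$$

*Proof.* Put $\nu=\min(x_0,\mu_0^-)\Pi_n$. For $k\le n$, we have $\mu_k^-\ge\nu$ by (2). Let $\xi_j=\mathbf 1\{X_j\le-x_0\}$ and $\zeta_j=\xi_j-\mathbb E[\xi_j|\mathcal F_{j-1}]$. For $k>n$,

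$$\frac{\mu_k^-}{\nu}\ge\frac{\Pi_k}{\Pi_n}+\sum_{j=n+1}^k\frac{\Pi_k}{\Pi_j}\alpha_j\xi_j\ge p+\sum_{j=n+1}^k\frac{\Pi_k}{\Pi_j}\alpha_j\zeta_j,$$

because the weights in the middle expression sum to one. The factors $\Pi_k/\Pi_j$ increase in $j$ and are at most one. Summation by parts thus bounds the last sum in absolute value by $2\sup_m|\sum_{j=n+1}^m\alpha_j\zeta_j|$. By Doob's inequality, this supremum exceeds $p/4$ with conditional probability at most $16p^{-2}\sum_{j>n}\alpha_j^2\le1/4$. ∎

The second lemma says that a saturated policy moves slowly.

**Lemma 2.** Condition on a history that precedes the choice of $i_n$ and determines $\theta_n(s,\cdot)$, and suppose $1-\pi_n(j|s)\le\varepsilon$. For any $w>0$ and $t\ge n$, the probability that both

$$\max_{n\le k<t}|W_k|\le w\qquad\text{and}\qquad\max_{n\le k\le t}\big(1-\pi_k(j|s)\big)>e\varepsilon$$

is at most $11\varepsilon wB_t$.

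*Proof.* Let $\sigma$ be the first $k\ge n$ with $\|\theta_k(s,\cdot)-\theta_n(s,\cdot)\|_1>1$. For $n\le k<\sigma$ we have $1-\pi_k(j|s)\le e\varepsilon$. On the stated event, therefore, $\sigma\le t$ and

$$w\sum_{k=n}^{\min(\sigma,t)-1}\beta_k\mathbf 1\{s_k=s\}\,\|\mathbf e_{i_k}-\pi_k(\cdot|s)\|_1>1.$$

By (6), the left side has expectation at most $4e\varepsilon wB_t$. Markov's inequality completes the proof. ∎

Assumptions 1 and 2 are in force for the rest of this section. Define the *depth* of portfolio $j$ by $D_t(j)=-\log(1-\pi_t(j))$.

**Lemma 3.** There are constants $n_0,C_0$ with the following property. If $t>n\ge n_0$ and $D_{n+1}(j)\ge\log t+C_0n$, then $\pi_t(j)\ge1/2$ with probability at least $1/2$ given $\mathcal F_n$.

*Proof.* By Lemma 1 and (5), with conditional probability at least $3/4$ all $|W_k|$ are at most $w=e^{Cn}$. Apply Lemma 2 from time $n+1$ with $\varepsilon=e^{-C_0n}/t$. Since $B_t\le Ct$, a large $C_0$ gives $11\varepsilon wB_t\le1/4$ and $e\varepsilon\le1/2$. ∎

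We next show how a large depth arises. Let $S_n(j)$ be the event that the first $n$ steps all select $j$ and all gain. Until the first loss, $\mu_k^-=\mu_0^-\Pi_k$, so

$$\theta_{k+1}=\theta_k+M_kX_k(\mathbf e_{i_k}-\pi_k),\qquad M_k=\frac{\beta_k}{\mu_0^-\Pi_k}. \tag{8}$$

**Lemma 4.** Fix a history in $S_n(j)$ and put $z=\theta_{n+1}(j)-\theta_1(j)$. Then:

1) $\pi_k(j)\ge\pi_1(j)$ for $k\le n+1$, and $D_{n+1}(j)\ge z-C$.
2) For each $l\ne j$, step $n+1$ selects $l$ and gains with conditional probability at least $ce^{-2z}$. In that case $D_{n+2}(l)\ge cM_{n+1}-2z-C$.

*Proof.* During the streak, the logit of $j$ increases and all other logits decrease. Their total decrease is $z$. This proves 1), and shows that any two logits at time $n+1$ differ by at most $2z+C$. Hence $\pi_{n+1}(l)\ge ce^{-2z}$.

A gain on $l$ raises its logit by at least $M_{n+1}x_0(1-\pi_{n+1}(l))\ge M_{n+1}x_0\pi_1(j)$, and lowers the other logits. This proves 2). ∎

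### B. Arbitrary Stepsizes

One might try to keep $M_k$ small by using very small stepsizes. The next lemma gives the cost of doing so.

**Lemma 5.** For both the unclipped and the clipped algorithm, $\mathbb E\Delta_t\ge c/(1+B_t)$.

*Proof.* By Lemma 1 and (5), there is a constant $w$ such that $G=\{\sup_k|W_k|\le w\}$ has probability at least $3/4$. On $G$,

$$|\log q_{k+1}-\log q_k|\le\beta_kw\|\mathbf e_{i_k}-\pi_k\|_1\le C,$$

and hence

$$\frac1{q_{k+1}}-\frac1{q_k}\le\frac{C\beta_k\|\mathbf e_{i_k}-\pi_k\|_1}{q_k}.$$

By (6), the right side has expectation at most $C\beta_k$. Thus $\mathbb E[\mathbf 1_G/q_t]\le C(1+B_t)$. Markov's inequality gives $q_t\ge c/(1+B_t)$ with probability at least $1/2$, and (1) concludes the proof. ∎

Combining the two obstructions rules out every admissible schedule.

**Theorem 1.** Under Assumptions 1 and 2, the algorithm (2)–(4) satisfies, for every $\gamma>0$,

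$$\limsup_{t\to\infty}\ \exp\big((\log t)^\gamma\big)\,\mathbb E\Delta_t=\infty.$$

In particular, there is no $\kappa>0$ for which $\mathbb E\Delta_t=O(t^{-\kappa})$.

*Proof.* We may take $\gamma\le1$. Suppose that

$$\mathbb E\Delta_t\le C\exp(-(\log t)^\gamma)\quad\text{for all }t. \tag{9}$$

Lemma 5 then gives $B_n/\log n\to\infty$. Since $\beta_n/\alpha_n\to0$, also $A_n/\log n\to\infty$. Because $\sum_k\beta_k=\infty$, infinitely many $n$ satisfy $\beta_{n+1}\ge n^{-2}$. Along these $n$, the quantity $M_{n+1}\ge cn^{-2}e^{A_n}$ grows faster than every power of $n$.

Take a large such $n$ and two distinct suboptimal portfolios $j,l$. Fix the history in $S_n(j)$ in which one given positive return occurs $n$ times. By Lemma 4, its probability is at least $e^{-Cn}$. Let $z$ be as in that lemma, and put $y=n^{2/\gamma}\ge n^2$.

Suppose first that $z\ge y$. Lemma 3 applies to $j$ with $t=\lceil e^{y/2}\rceil$. Together with (1), it gives $\mathbb E\Delta_t\ge ce^{-Cn}$. But (9) gives $\mathbb E\Delta_t\le Ce^{-cn^2}$, a contradiction.

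Suppose instead that $z<y$. Extend the history by a gain on $l$. The extended history has probability at least $ce^{-Cn-2y}$, and on it $D_{n+2}(l)\ge c_1M_{n+1}$ for a constant $c_1>0$. Lemma 3 applies to $l$ with $t=\lceil e^{c_1M_{n+1}/2}\rceil$. Hence

$$ce^{-Cn-2y}\le\mathbb E\Delta_t\le C\exp\big(-(c_1M_{n+1}/2)^\gamma\big).$$

This is impossible for large $n$, since $y$ is polynomial in $n$ and $M_{n+1}$ is superpolynomial. ∎

The schedule in Theorem 1 may be tuned to the market and may include any fixed burn-in period. It is a single infinite schedule, so it cannot depend on the time at which the policy is evaluated.

### C. Convergence After the Transient

We now prepare the upper bounds. Throughout this subsection Assumption 3 holds, and the results apply to both algorithms. For $\eta>0$, call step $k$ *accurate* if $|\mu_{k-1}^\pm-J^\pm(\theta_k)|\le\eta$ for both signs.

**Lemma 6.** For each fixed $\eta>0$, the probability that some step $k\ge m$ is inaccurate is at most $Ce^{-cm^a}$.

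*Proof.* Let $g=\min_ig_i$. We may assume that $\eta\le g/2$ and that $m$ is large. Choose $H>0$ with $e^{-H}\le\eta/4$, and put $h=\lceil H/\alpha_k\rceil=o(k)$. Unrolling (2) gives

$$\mu_k^\pm=\rho\,\mu_{k-h}^\pm+\sum_{j=k-h+1}^kw_jX_j^\pm.$$

The weights are deterministic, with $\rho\le\eta/4$, $\sum_jw_j=1-\rho$, and $0\le w_j\le2\alpha_k$ for large $k$. By the Azuma–Hoeffding inequality,

$$\Big|\sum_jw_j\big(X_j^\pm-J^\pm(\theta_j)\big)\Big|\le\eta/4 \tag{10}$$

fails with probability at most $Ce^{-c/\alpha_k}$. Thus, outside an event of probability $Ce^{-cm^a}$, (10) holds for all $k\ge m/4$.

In that case $\mu_k^-\ge g/2$ and $|W_k|\le4/g^2$ for all $k\ge m/4$. The functions $J^\pm$ are Lipschitz in $\theta$. So, for $k\ge m-1$ and $j$ in the window,

$$|J^\pm(\theta_j)-J^\pm(\theta_{k+1})|\le Ch\beta_{k-h}=O(k^{a-b})\le\eta/4.$$

Adding the three errors gives $|\mu_k^\pm-J^\pm(\theta_{k+1})|\le\eta$. ∎

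**Lemma 7.** For every sufficiently large $m$, there is an event $G_m$ with $\mathbb P(G_m^c)\le Ce^{-cm^a}$ such that

$$\mathbb E[\Delta_t\mathbf 1_{G_m}\mid\mathcal F_{m-1}]\le CU_m^K\,t^{-(1-b)}\qquad\text{for all }t\ge4m.$$

*Proof.* Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_{k-1}]$, and use a prime for a value after step $k$.

*Step 1: drift of the logits.* Put $r_i=(f_i-\Omega g_i)/J^-$, evaluated at $\theta_k$. Then $\sum_i\pi(i)r_i=0$, and $r_*\ge cq$ by (1). Since the optimum is unique, there is $q_0\in(0,1/2)$ such that $r_i\le-c$ for all $i\ne*$ whenever $q\le q_0$.

Let $\eta$ be small and let $k$ be a large accurate step. By (5), $|W_k|\le C$, so clipping is inactive. Moreover, $\mathbb E_k[W_k|i_k=i]=r_i+O(\eta+\alpha_k)$, with constants independent of $\eta$. The increments $d_i=\theta'(i)-\theta(i)$ therefore satisfy

$$\mathbb E_kd_i=\beta_k\pi(i)\big[r_i+O\big((\eta+\alpha_k)(1-\pi(i))\big)\big].$$

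Fix $\eta$ small enough and take $m$ large. At every accurate step $k\ge m$,

$$|d_i|\le C\beta_k,\qquad\mathbb E_k|d_i|\le C\beta_k\pi(i)(1-\pi(i)), \tag{11}$$

$$\mathbb E_kd_*\ge c\beta_k\pi(*)q,\qquad\mathbb E_kd_i\le0\ \text{ if }i\ne*\text{ and }q\le q_0. \tag{12}$$

We will twice use the following observation. Suppose $Y,Y'>0$, $Y$ is $\mathcal F_{k-1}$-measurable, and, for some $L\ge1$,

$$|Y'-Y|\le L\beta_kY,\qquad\mathbb E_k[Y'-Y]\le-Q,\qquad\mathbb E_k|Y'-Y|\le LQ.$$

Then, for $1\le\lambda\le1/(2L^2\beta_k)$,

$$\mathbb E_k[(Y')^\lambda-Y^\lambda]\le-\tfrac\lambda2Y^{\lambda-1}Q. \tag{13}$$

Indeed, $x=(Y'-Y)/Y$ satisfies $(1+x)^\lambda\le e^{\lambda x}\le1+\lambda x+\lambda^2x^2$ and $\mathbb E_kx^2\le L^2\beta_kQ/Y$.

Put $\phi=q/(1-q)=\sum_{i\ne*}e^{\theta(i)-\theta(*)}$. Define three times:

- $\sigma$ is the first inaccurate step $k\ge m$;
- $\sigma_1$ is the first $k\ge m$ with $\phi_k\le q_0/2$;
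- $\sigma_2$ is the first $k>\sigma_1$ with $\phi_k>q_0$.

Set $G_m=\{\sigma=\sigma_2=\infty\}$ and $t_1=\lceil t/2\rceil$.

*Step 2: reaching a neighborhood of the optimum.* For $m\le k<\min(\sigma,\sigma_1)$, we have $q_k\ge q_0/3$. By (7), (11), (12), and $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E_k|u_i'-u_i|\le C\beta_k/Z,\qquad\mathbb E_k[u_*'-u_*]\le-c\beta_k/Z.$$

For a large constant $\Lambda\ge1$, the function $V=\Lambda u_*+\sum_{i\ne*}u_i$ thus satisfies the hypotheses of (13) with $Q=\beta_k/Z$. Take $\lambda=K$, which is allowed for large $m$. Since $Z\le KV^{K-1}$ by (7),

$$\mathbb E_k[(V')^K-V^K]\le-\beta_k/2.$$

Summing up to $\min(\sigma,\sigma_1)$, and using $\sum_{k=m}^{t_1}\beta_k\ge ct^{1-b}$, gives

$$\mathbb P\big(\min(\sigma,\sigma_1)>t_1\mid\mathcal F_{m-1}\big)\le CU_m^Kt^{-(1-b)}. \tag{14}$$

*Step 3: remaining there.* For $\sigma_1\le k<\min(\sigma,\sigma_2)$, we have $\phi/2\le q\le\phi\le q_0$. Each term of $\phi$ is multiplied by $e^{d_i-d_*}$. By (11) and (12),

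$$\mathbb E_k[d_i-d_*]\le-c\beta_k\phi,\qquad\mathbb E_k|d_i-d_*|\le C\beta_k\phi.$$

Hence $\phi$ satisfies the hypotheses of (13) with $Q=c\beta_k\phi^2$. For $\lambda=c/\beta_m$, the process $\phi^\lambda$ is a supermartingale between these stopping times. It follows that $\mathbb P(\sigma=\infty,\sigma_2<\infty)\le2^{-\lambda}\le e^{-cm^b}$. Together with Lemma 6, this proves the bound on $\mathbb P(G_m^c)$.

Finally, for $k\ge t_1$ let

$$y_k=\mathbb E\big[\phi_k\mathbf 1\{\sigma_1\le t_1,\ \min(\sigma,\sigma_2)>k\}\mid\mathcal F_{m-1}\big].$$

The events in the indicator are $\mathcal F_{k-1}$-measurable and decrease with $k$. The drift bound and Jensen's inequality give $y_{k+1}\le y_k-c\beta_ky_k^2$. Thus $1/y_{k+1}\ge1/y_k+c\beta_k$ as long as $y_{k+1}>0$, and so $y_t\le Ct^{-(1-b)}$. Combine this with (14) and $\Delta_t\le C\min(1,\phi_t)$. ∎

### D. Exact Rates

Let

$$n_t=\left(\frac{1-a}{\alpha}\log\log t\right)^{1/(1-a)}.$$

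Since $\log M_n\sim A_n\sim\frac{\alpha}{1-a}n^{1-a}$, this is asymptotically the length of the streak needed to make $M_n$ as large as $\log t$. Our main result says that such a streak is, on the logarithmic scale, the most likely way to be suboptimal at time $t$.

**Theorem 2.** Under Assumptions 1 and 3, the algorithm (2)–(4) satisfies

$$\lim_{t\to\infty}\frac{\log\mathbb E\Delta_t}{n_t}=\log(1-p). \tag{15}$$

The same limit holds with $\mathbb P(\Delta_t>\varepsilon)$ in place of $\mathbb E\Delta_t$, for every sufficiently small fixed $\varepsilon>0$. In contrast, $t^{1-b}\Delta_t$ is bounded in probability.

*Proof.* Fix $\kappa\in(0,1)$.

*Lower bound.* Choose a portfolio $j$ with loss probability $p$, and choose $l\notin\{j,*\}$. On $S_n(j)$, write $\epsilon_k=1-\pi_k(j)$. By (8), step $k$ multiplies the odds against $j$ by at most $e^{-x_0M_k\epsilon_k}$. Since $\pi_k(j)\ge\pi_1(j)$ and $M_{k+1}\le CM_k$,

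$$M_{k+1}\epsilon_{k+1}\le CM_k\epsilon_ke^{-x_0M_k\epsilon_k}\le C.$$

Thus $\epsilon_k\le\min(\epsilon_1,C/M_k)$ throughout the streak. As $\epsilon_1<1$ and $\sum_k1/M_k<\infty$,

$$\mathbb P(S_n(j))\ge c(1-p)^n. \tag{16}$$

The same estimate shows that each logit moves by at most $C$ per step. By (7), each $u_i$ then increases by at most $CM_ku_i\pi_k(i)\le CM_k$. Hence $U_{n+1}\le Cne^{A_n}$. Since $\theta_{n+1}(j)\le\log(KU_{n+1}^{K-1})$, the quantity $z$ in Lemma 4 is $O(n^{1-a})$.

By Lemma 4 and (16), with probability at least $(1-p)^ne^{-o(n)}$ we have

$$D_{n+2}(l)\ge cM_{n+1}-O(n).$$

Take $n=\lceil(1+\kappa)n_t\rceil$. Then $M_{n+1}=(\log t)^{(1+\kappa)^{1-a}+o(1)}$, so Lemma 3 applies for large $t$. It gives

$$\mathbb P(\pi_t(l)\ge1/2)\ge(1-p)^{(1+\kappa+o(1))n_t}. \tag{17}$$

On this event, $\Delta_t$ is at least a positive constant by (1).

*Upper bound.* Take $n=\lceil(1-\kappa)n_t\rceil$ and $m=\lceil n_t^{2/a}\rceil$. Let $R\in\mathcal F_{m-1}$ be the event that the first $m-1$ steps contain no $n$ consecutive gains. Each step loses with conditional probability at least $p$, so $\mathbb P(R^c)\le m(1-p)^n$.

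Work on $R$, and let $k<m$. If $k<n$, then $\mu_k^-\ge\mu_0^-\Pi_n$. Otherwise one of the last $n$ steps was a loss, and $\mu_k^-\ge\alpha_mx_0\Pi_n$ because the stepsizes decrease. In both cases, (5) gives $\beta_k|W_k|\le Cme^{A_n}$. Therefore

$$\|\theta_m\|_\infty\le Cm^2e^{A_n}=(\log t)^{(1-\kappa)^{1-a}+o(1)}=o(\log t).$$

Thus $U_m^K\le t^{o(1)}$, uniformly on $R$. Lemma 7 yields

$$\mathbb E\Delta_t\le t^{-(1-b)+o(1)}+Ce^{-cn_t^2}+Cm(1-p)^n=(1-p)^{(1-\kappa+o(1))n_t}. \tag{18}$$

Letting $\kappa\to0$ in (17) and (18) proves (15). The statement for $\mathbb P(\Delta_t>\varepsilon)$ follows from the same bounds and Markov's inequality.

*Typical runs.* For fixed large $m$, the variable $U_m$ has a deterministic bound. Lemma 7 then gives a constant $C_m$ with

$$\mathbb P(t^{1-b}\Delta_t>L)\le Ce^{-cm^a}+C_m/L\qquad(t\ge4m).$$

Choosing first $m$ and then $L$ large proves boundedness in probability. ∎

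Equivalently, let $T(\varepsilon)$ be the time after which the expected gap stays at most $\varepsilon$. Inverting (15) gives

$$\log\log T(\varepsilon)\sim\frac{\alpha}{1-a}\left(\frac{\log\varepsilon}{\log(1-p)}\right)^{1-a}\qquad(\varepsilon\to0).$$

This leading term depends only on the critic stepsizes and the smallest loss probability. The actor stepsizes and the differences between the portfolios' Omega ratios do not enter it.

Clipping requires no knowledge of the market and removes the effect.

**Theorem 3.** Under Assumptions 1 and 3, the clipped algorithm satisfies, for all $t\ge2$,

$$c\,t^{-(1-b)}\le\mathbb E\Delta_t\le C\,t^{-(1-b)}(\log t)^{K/a}.$$

*Proof.* The lower bound is Lemma 5. For the upper bound, clipping gives $|d_i|\le|\mathbf 1\{i_k=i\}-\pi_k(i)|$ at every step. By (7),

$$\mathbb E_k[(u_i')^K-u_i^K]\le2e^Ku_i^K\pi_k(i)\le Cu_i^{K-1}.$$

By Jensen's inequality, $(\mathbb Eu_i^K)^{1/K}$ increases by at most $C$ per step. Hence $\mathbb EU_m^K\le Cm^K$, and Lemma 7 gives

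$$\mathbb E\Delta_t\le Cm^Kt^{-(1-b)}+Ce^{-cm^a}.$$

Take $m=\lceil(C'\log t)^{1/a}\rceil$ with $C'$ large. This proves the claim for large $t$, and the remaining values are absorbed into $C$. ∎

## V. An Example with Rare Losses

On a fixed market, long streaks are unlikely. When losses are rare, they are typical. We illustrate this with deterministic rewards, tabular policies, and tabular critics.

Let $\tau=0$ and $K=2$. The states are drawn i.i.d., independently of the actions, as follows.

| State | Probability | Return of portfolio 1 | Return of portfolio 2 |
|---|---|---|---|
| normal ($\mathsf N$) | $1-2p$ | $p$ | $p$ |
| crash | $p$ | $-1$ | $-1$ |
| opportunity ($\mathsf O$) | $p$ | $1$ | $0$ |

Every policy has $J^-=p$ and $\Omega=2-2p-\pi(2|\mathsf O)$, so $\Delta_t=\pi_t(2|\mathsf O)$. Trying each portfolio once at $\mathsf O$ reveals the better one and takes $2/p$ steps in expectation. Start the algorithm with zero logits, zero critics, and $\mu_0^\pm=1$, so that $\Delta_1=1/2$.

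**Theorem 4.** Under Assumption 3, there are $c,p_0>0$, depending only on the stepsizes, such that the following holds on this market for $p<p_0$. With probability at least $1/100$, the algorithm (2)–(4) has

$$\Delta_t\ge\tfrac12\qquad\text{for every }t\le\exp\big(\exp(c\,p^{-(1-a)})\big).$$

*Proof.* Constants in this proof do not depend on $p$. For $1/p\le n\le2/p$, let $E_n$ be the event

$$s_1=\dots=s_{n-1}=\mathsf N,\qquad s_n=\mathsf O,\qquad i_n=2,\qquad s_{n+1}=\mathsf N.$$

These events are disjoint and have probabilities $(1-2p)^np/2$. As $p\to0$, their total probability tends to $(e^{-2}-e^{-4})/4>1/50$. It suffices to prove the conclusion with probability at least $1/2$ given each $E_n$.

On $E_n$, for $k<n$, we have $\mu_k^-=\Pi_k$ and $\mu_k^+=p+(1-p)\Pi_k$. The critics at $\mathsf O$ are still zero at time $n$. By (3), $v_n^-(\mathsf N)=-h$ and $v_n^+(\mathsf N)=-(1-p)h$, where

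$$h=(1-\alpha_{n-1})\sum_{k\le n-2}\alpha_k\Pi_k+\alpha_{n-1}\Pi_{n-1}\in[\alpha(1-\alpha)^2,\,1].$$

Thus $\delta_n^-\le-h$, $\delta_n^+\ge-2$, $\mu_n^-=\Pi_n$, and $\mu_n^+\ge(1-\alpha)p$. Since $\Pi_n\le\exp(-cp^{-(1-a)})$, for small $p$ we obtain

$$W_n\ge\frac{cp}{\Pi_n^2}-\frac2{\Pi_n}\ge\frac1{\Pi_n}.$$

After step $n$, the two logits at $\mathsf O$ differ by $\beta_nW_n$. Hence $1-\pi_{n+1}(2|\mathsf O)\le e^{-L}$, where $L=\exp(c_1p^{-(1-a)})$ for a constant $c_1>0$.

It remains to bound the later multipliers. Each critic update increases $\|v^\pm\|_\infty$ by at most one, so $|W_k|\le4k/(\mu_k^-)^2$. Since $a>1/2$, there is an integer $N$ with $2/p+1\le N\le p^{-C}$ and $\sum_{k>N}\alpha_k^2\le p^2/64$. We have $E_n\in\mathcal F_N$. Lemma 1 therefore shows that, with probability at least $3/4$ given $E_n$, all $\mu_k^-$ are at least $\exp(-p^{-C_1})$ for a constant $C_1$.

Apply Lemma 2 at state $\mathsf O$ from time $n+1$, with

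$$\varepsilon=e^{-L},\qquad t=\lfloor e^{L/4}\rfloor,\qquad w=4t\exp(2p^{-C_1}).$$

Its probability bound is at most $C\exp(-L/2+2p^{-C_1})$, which tends to zero. So, with conditional probability at least $1/2$, we have $\pi_k(2|\mathsf O)\ge1/2$ for all $n<k\le t$. For $k\le n$, this probability equals $1/2$. ∎

## VI. Conclusion

We have shown that the unprojected softmax Omega ratio actor-critic admits no polynomial rate in expectation on nondegenerate i.i.d. markets, for any fixed two-timescale schedule. For power-law stepsizes we determined its exact rate on the logarithmic scale and showed that clipping restores a polynomial one. A polynomial guarantee in expectation for the algorithm of [1] must therefore retain some safeguard on the actor, or tune the stepsizes to the horizon. Our upper bounds are limited to i.i.d. markets. The exact rate with several states, where the critics also contribute to the jumps, remains open.
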